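\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Private Multiple Linear Computation: A Simple Proof of the Communication-Computation Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private multiple linear computation (PMLC), a user obtains $P$ linear combinations of $M$ files replicated on $N$ servers. Any $T$ servers must learn nothing about the coefficients, and any $S$ servers may fail to answer. Zhu, Li, Tang, and Deng proved, under divisibility assumptions and over a large enough field, that a three-parameter tradeoff between communication and computation is achievable. Their proof uses interpolating polynomials with cyclically shifted sets of prescribed zeros. We show that these zeros are unnecessary. It is enough to divide the servers and the data into disjoint groups and apply ordinary polynomial secret sharing in each group. This gives a short proof of the same two communication bounds and the same three complexity orders, for all of their parameter choices and with a weaker condition on the field size.
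\end{abstract}

\section{Introduction}

A user who delegates a computation to remote servers often needs to conceal which function is being computed. Private linear computation is the case in which this function is a linear combination of stored files. It was introduced in \cite{SunJafar,Mirmohseni}, and was later studied with colluding servers \cite{Karpuk}, coded storage \cite{Obead}, graph-based replication \cite{JiaJia}, and several simultaneous demands \cite{Gholami}. These works concentrate on the download cost.

Zhu, Li, Tang, and Deng \cite{Zhu} studied private multiple linear computation (PMLC) with colluding and unresponsive servers under five metrics: upload, download, and the complexities of queries, answers, and decoding. Their main theorem gives an achievable tradeoff with three parameters $K,E,R$. The parameter $R$ lowers the upload and the work of the servers, because each piece of data is processed by only $N-R$ of the $N$ servers. To arrange this, they give each piece a query polynomial that vanishes at $R$ servers. The zeros are rotated to balance the load, and the shortened answers are then shown to lie on one polynomial.

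This paper proves the same tradeoff without prescribed zeros. The observation is that the answers need not lie on one polynomial. We form $\lfloor N/(N-R)\rfloor$ disjoint groups of $N-R$ servers, give each group its own part of the data, and decode the groups separately. The answers keep their size, so the download bound is unaffected. More than half of the servers belong to a group, so the work per server keeps its order.

The ingredients are known. The reduction to a matrix product is taken from \cite{Zhu}. Inside a group we use the ramp version \cite{Blakley} of Shamir's secret sharing \cite{Shamir}, as Chang and Tandon \cite{Chang} did for one-sided secure matrix multiplication. Disjoint groups appear in gradient coding as fractional repetition \cite{Tandon} and clustering \cite{Ozfatura}, where they are an alternative to polynomials with prescribed zeros \cite{Halbawi,YeAbbe}. Closest in spirit is the gradient code of Kadhe, Koyluoglu, and Ramchandran \cite{Kadhe}, which uses a linear code inside each group. Our contribution is to show that this elementary combination already yields the whole tradeoff of \cite{Zhu}, whether or not $N-R$ divides $N$.

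\subsubsection*{Notation}
We write $[a:b)=\{a,\ldots,b-1\}$ and $A_{\mathcal{S}}=(A_s)_{s\in\mathcal{S}}$. Entropy is measured in $q$-ary symbols. In complexity bounds $\log u$ stands for $\max\{1,\log_2u\}$, so the function
\[
\lambda(n)=(\log n)^2\log\log n
\]
is nondecreasing and at least $1$. All constants in $O(\cdot)$ are absolute.

\section{Problem Formulation}

We use the model of \cite{Zhu}. Each of $N$ servers holds the same $M$ files, which are independent uniform row vectors in $\mathbb{F}_q^L$. Let $\mathbf{X}\in\mathbb{F}_q^{M\times L}$ have the files as its rows. The user has a coefficient matrix $\mathbf{C}\in\mathbb{F}_q^{P\times M}$ and wants $\mathbf{C}\mathbf{X}$.

In a PMLC scheme, the user sends each server $n\in[0:N)$ a query $\mathcal{Q}_n$, formed from $\mathbf{C}$ and private randomness. The server computes an answer $\mathbf{A}_n$ from $\mathcal{Q}_n$ and $\mathbf{X}$. Up to $S$ answers never arrive, and the user does not know beforehand which ones. There are two requirements.
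\begin{itemize}
\item \textbf{Correctness:} If $\mathcal{S}\subseteq[0:N)$ and $|\mathcal{S}|\le S$, then
\[
H(\mathbf{C}\mathbf{X}\mid\mathbf{A}_{[0:N)\setminus\mathcal{S}},\mathcal{Q}_{[0:N)})=0.
\]
\item \textbf{Privacy:} If $\mathcal{T}\subseteq[0:N)$ and $|\mathcal{T}|\le T$, then
\[
I(\mathbf{C};\mathcal{Q}_{\mathcal{T}})=0.
\]
\end{itemize}

The upload and download costs are
\[
U=\sum_{n=0}^{N-1}H(\mathcal{Q}_n),\qquad
D=\max_{|\mathcal{S}|=S}\ \sum_{n\notin\mathcal{S}}H(\mathbf{A}_n).
\]
As in \cite{Zhu}, we bound them by counting transmitted symbols. The query, server computation, and decoding complexities count the operations in $\mathbb{F}_q$ needed, respectively, to form all queries, to form the answer of the busiest server, and to recover $\mathbf{C}\mathbf{X}$.

\section{Main Result and Discussions}

\begin{Theorem}\label{thm:main}
Let $K,E\ge1$ and $R\ge0$ be integers with
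\[
K+R\le N-S-T,\quad E\mid L,\quad N\mid ME,\quad K\mid PE,
\]
and let $q\ge N-R$. Then there is a correct and private PMLC scheme whose metrics are at most the following.
\begin{IEEEeqnarray*}{l'l}
\text{Upload Cost:} & \frac{(N-R)E^2MP}{K},\\
\text{Download Cost:} & \frac{(N-S)PL}{K},\\
\text{Query Complexity:} & O\!\left(\frac{E^2MP(N\!-\!R)\lambda(N\!-\!R)}{K}\right)\!,\\
\text{Server Complexity:} & O\!\left(\frac{E(N-R)MPL}{NK}\right)\!,\\
\text{Decoding Complexity:} & O\!\left(\frac{PL(N-S)\lambda(N-S)}{K}\right)\!.
\end{IEEEeqnarray*}
\end{Theorem}

The parameter range and the five bounds are those of \cite[Theorem~1]{Zhu}, and we attain them with a different scheme. The construction in \cite{Zhu} assumes $q\ge N+K+T$, so every field allowed there is allowed here.

Grouping removes the following steps of the original proof.
\begin{itemize}
\item \emph{Encoding.} In \cite{Zhu}, each query polynomial solves an interpolation problem with $K+T+R$ conditions, at points that vary with the piece of data. Here the coefficients of one matrix polynomial are written down directly, and this polynomial does not depend on $R$.
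\item \emph{Correctness.} We need no identity modulo $N$ to locate the vanishing query entries, no completion of partial sums to a common answer polynomial, and no second set of evaluation points.
\item \emph{Query complexity.} The polynomials in \cite{Zhu} have degree up to $K+T+R-1$, which can exceed the number $N-R$ of points at which they are evaluated. (The count given there takes the degree to be $K+T-R-1$.) A further step, such as factoring out the prescribed zeros, is therefore needed there. Our degree is always less than $N-R$.
\end{itemize}

\begin{Remark}
A server in \cite{Zhu} processes $(N-R)ME/N$ pieces of data. Our busiest server processes exactly this number if $N-R$ divides $N$, and at most twice this number otherwise. The difference affects only the unspecified constant in the server complexity. No factor is lost in either communication bound.
\end{Remark}

\section{A Grouped Private Multiple Linear Computation Scheme}

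This section proves Theorem~\ref{thm:main}. The example conveys the idea, and the proof does not rely on it.

\subsection{Illustrative Example}

Let $N=9$, $S=T=1$, $M=18$, and $P=2$, and choose $K=2$, $E=1$, and $R=5$. Let $\mathbf{c}_0,\mathbf{c}_1$ be the rows of $\mathbf{C}$. The user draws a uniform row vector $\mathbf{z}\in\mathbb{F}_q^{18}$ and evaluates
\[
\mathbf{z}+\mathbf{c}_0x+\mathbf{c}_1x^2
\]
at four distinct points. Servers $0,\ldots,3$ each receive the left half of one of the four values, and return the corresponding combination of the first nine files. Servers $4,\ldots,7$ do the same with the right halves and the last nine files. Server $8$ is idle.

Every nonempty query is uniform because of $\mathbf{z}$. Each group returns at least three values of a polynomial of degree at most two, and these determine it. The two polynomials add up to $\mathbf{z}\mathbf{X}+\mathbf{c}_0\mathbf{X}x+\mathbf{c}_1\mathbf{X}x^2$, whose last two coefficients are the desired combinations.

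\subsection{General Description of the Scheme}

Put $J=N-R$ and $G=\lfloor N/J\rfloor$. The hypotheses give $K+T+S\le J\le N$. Hence $G\ge1$ and
\begin{equation}\label{eq:groups}
GJ\le N<(G+1)J\le 2GJ.
\end{equation}
For $g\in[0:G)$, group $g$ consists of the servers $gJ+j$ with $j\in[0:J)$. Any remaining server has an empty query and an empty answer. Fix distinct $\alpha_0,\ldots,\alpha_{J-1}\in\mathbb{F}_q$.

Cut $\mathbf{X}$ into $E$ blocks of $L/E$ columns, and stack them into an $ME\times(L/E)$ matrix $\mathbf{W}$. Let $\widetilde{\mathbf{C}}=\mathrm{diag}(\mathbf{C},\ldots,\mathbf{C})$, with $E$ copies of $\mathbf{C}$. Then $\widetilde{\mathbf{C}}\mathbf{W}$ is $\mathbf{C}\mathbf{X}$, cut and stacked in the same way. Cut $\widetilde{\mathbf{C}}$ into blocks $\widetilde{\mathbf{C}}_0,\ldots,\widetilde{\mathbf{C}}_{K-1}$ of $PE/K$ rows each. It suffices to recover every $\widetilde{\mathbf{C}}_k\mathbf{W}$.

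The user draws uniform $(PE/K)\times ME$ matrices $\mathbf{Z}_0,\ldots,\mathbf{Z}_{T-1}$, independent of each other and of $(\mathbf{C},\mathbf{X})$, and sets
\begin{equation}\label{eq:F}
\mathbf{F}(x)=\sum_{t=0}^{T-1}\mathbf{Z}_tx^t+\sum_{k=0}^{K-1}\widetilde{\mathbf{C}}_kx^{T+k}.
\end{equation}
Fix a partition of $[0:ME)$ into $G$ parts of sizes $m_g\le\lceil ME/G\rceil$. Let $\mathbf{F}_g(x)$ consist of the columns of $\mathbf{F}(x)$ in part $g$, and let $\mathbf{W}_g$ consist of the rows of $\mathbf{W}$ in part $g$. The queries and answers are
\begin{equation}\label{eq:QA}
\mathcal{Q}_{gJ+j}=\mathbf{F}_g(\alpha_j),\qquad
\mathbf{A}_{gJ+j}=\mathbf{F}_g(\alpha_j)\mathbf{W}_g.
\end{equation}

At least $J-S\ge K+T$ servers of each group $g$ answer. The polynomial $\mathbf{F}_g(x)\mathbf{W}_g$ has degree less than $K+T$, so the user interpolates it from $K+T$ of these answers. The user then forms
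\begin{equation}\label{eq:sum}
\sum_{g=0}^{G-1}\mathbf{F}_g(x)\mathbf{W}_g=\mathbf{F}(x)\mathbf{W},
\end{equation}
in which the coefficient of $x^{T+k}$ is $\widetilde{\mathbf{C}}_k\mathbf{W}$. This proves correctness.

\subsection{Performance Analysis}

We quote one textbook running time, which is also used in \cite{Zhu}. It serves only to supply the factor $\lambda$ in the query and decoding complexities.

\begin{Lemma}[{\cite[Sections 8.3, 10.1, and 10.2]{GG}}]\label{lem:fast}
Given $n$ distinct points of a field, one can pass from the coefficients of a polynomial of degree less than $n$ to its values at these points, and from the values to the coefficients, in $O(n\lambda(n))$ field operations.
\end{Lemma}

\subsubsection*{Upload Cost}
By \eqref{eq:QA}, each entry of the $J$ matrices $\mathbf{F}(\alpha_j)$ is sent exactly once. This makes $J\cdot(PE/K)\cdot ME=(N-R)E^2MP/K$ symbols.

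\subsubsection*{Download Cost}
An answer is either empty or a $(PE/K)\times(L/E)$ matrix. Any $N-S$ answers thus contain at most $(N-S)PL/K$ symbols.

\subsubsection*{Query Complexity}
Each of the $E^2MP/K$ entries of $\mathbf{F}(x)$ has degree less than $J$ and is evaluated at $J$ points. By Lemma~\ref{lem:fast}, this takes $O(E^2MPJ\lambda(J)/K)$ operations.

\subsubsection*{Server Computation Complexity}
By \eqref{eq:groups}, $ME/G<2JME/N$. The right side is an integer because $N\mid ME$, so $m_g\le2JME/N$. The matrix product in \eqref{eq:QA} therefore takes at most
\[
2\cdot\frac{PE}{K}\cdot m_g\cdot\frac{L}{E}\le\frac{4E(N-R)MPL}{NK}
\]
operations.

\subsubsection*{Decoding Complexity}
For each of the $PL/K$ entries of \eqref{eq:sum}, the user interpolates $G$ polynomials from $K+T$ points each and adds them. By Lemma~\ref{lem:fast}, this takes $O(G(K+T)\lambda(K+T))$ operations per entry. Since
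\[
K+T\le G(K+T)\le G(J-S)\le N-S,
\]
the total is $O(PL(N-S)\lambda(N-S)/K)$.

\subsubsection*{Privacy}
Let $|\mathcal{T}|\le T$, where we may assume $T\ge1$. The queries $\mathcal{Q}_{\mathcal{T}}$ involve at most $T$ of the points $\alpha_j$, and $T\le J$. They are therefore a fixed function of $(\mathbf{F}(\alpha_j))_{j\in\mathcal{J}}$ for some $\mathcal{J}\subseteq[0:J)$ of size exactly $T$. Fix $\mathbf{C}$. By \eqref{eq:F}, this tuple is obtained from $(\mathbf{Z}_t)_{t\in[0:T)}$ by applying the invertible Vandermonde matrix $(\alpha_j^t)_{j\in\mathcal{J},\,t\in[0:T)}$ in each entry and adding a constant. So it is uniform for every value of $\mathbf{C}$, and $I(\mathbf{C};\mathcal{Q}_{\mathcal{T}})=0$. Theorem~\ref{thm:main} is proved.\hfill$\square$

\end{document}
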